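# The Price of Nonstationarity for Pure Exploration: Exact Stopping Times for Good Arm Identification with Many Nonparametric Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential tests for bounded means often stay valid when reward distributions drift, provided that the conditional means remain fixed. With a fixed number of arms, this protection costs nothing at first order. We show that it has a price when the number of arms $K$ grows polynomially in the inverse error probability $1/\delta$. We study good arm identification (GAI) in the mean-stationary model of Cho et al. (2025). We first prove a lower bound using arms that change their distribution once, after a lucky start. We then give a test and a sampling rule that match this bound, including its leading constant. Validity under drift that reacts to past rewards can slow identification on i.i.d. data by a factor arbitrarily close to 2, and asymptotically by no more. Validity under drift that depends only on time is free.

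## 1 Introduction

In good arm identification (Kano et al., 2019), a learner samples $K$ arms and labels each mean as above or below a threshold $\xi$. It should report good arms early, and the probability of any wrong label must be at most $\delta$.

Cho et al. (2025) solve this problem assuming only that rewards are bounded and that each arm has a constant conditional mean. Reward distributions may change exogenously, with time, or endogenously, in response to past observations. Their algorithm tests each arm separately and takes a union bound. For fixed $K$ and $\delta\to0$, its worst-case stopping times equal the optimal ones for i.i.d. Bernoulli arms.

We ask how far this can be improved when $\log K$ is comparable to $L=\log(1/\delta)$, so that the union bound affects the leading term. In particular, can an algorithm that is valid under drift be as fast on i.i.d. data as one that assumes i.i.d. data?

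It cannot. Suppose that a good arm with law $\nu$ must be distinguished from $M$ bad arms with law $\nu'$. The optimal number of pulls is
$$
\max\Big\{\frac LI,\ \frac{\log M}{D}+\frac LD\Big\}\quad\text{under i.i.d. validity},\qquad
\max\Big\{\frac LI,\ \frac{\log M}{D}+\frac LJ\Big\}\quad\text{under mean-stationary validity}.
$$
Here $I\le J\le D$ are the divergences from $\nu$ to the set of bad laws, to the laws with the same mean as $\nu'$, and to $\nu'$ itself.

The reason is that, even without drift, the luckiest bad arm imitates $\nu$ for about $(\log M)/D$ pulls. The data say nothing about how a bad arm would behave after a longer lucky streak. It could switch to the best imitation of $\nu$ that keeps its mean, and evidence would then accumulate only at rate $J$.

**Contributions.** First, we prove the mean-stationary lower bound and attain it with one algorithm for all output times, up to an additive $o(K\log(K/\delta))$. Second, we show that exogenous drift is free: a randomized version of the algorithm is valid under it and attains the i.i.d. benchmark. Together, these results show that the worst-case price of mean stationarity is exactly 2, and that endogenous drift accounts for all of it.

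**Outline.** Section 2 reviews related work, and Section 3 gives the setting. Section 4 presents the lower bound and our test. Section 5 gives the sampling rules and their guarantees. Section 6 constructs instances that approach the factor 2. Proofs are in the appendix.

## 2 Related Work

We discuss (i) identification with few arms, (ii) testing many streams, and (iii) testing under drift.

**Pure Exploration Bandit Problems.** Sharp constants for successive discoveries are known for fixed $K$ (Kano et al., 2019; Cho et al., 2025; Xing and Fellouris, 2026). Degenne and Serré (2026) determine the optimal constant for general i.i.d. identification problems, also with $K$ fixed. Li and Cheung (2026) give nonasymptotic bounds for finding one good arm. Our rate $I$ is the usual nonparametric divergence (Honda and Takemura, 2010).

**Sequential Testing with Many Streams.** Malloy and Nowak (2014) and Xing and Fellouris (2023) study many i.i.d. streams with a common null law and a common alternative law. Jamieson and Jain (2018) allow unknown means. Up to constants and iterated logarithms, they obtain a logarithmic cost for certifying good arms and another for finding the last ones. Our i.i.d. benchmark refines these terms. Averaging over arm orderings to expose such logarithms follows Simchowitz et al. (2017) and Chen et al. (2017). Correcting only for nulls that look competitive is also an established idea (Romano et al., 2014; Tian and Ramdas, 2021).

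**Testing under Drift.** For one stream, drift is free. Betting tests need only a constant conditional mean (Waudby-Smith and Ramdas, 2024), yet attain the optimal i.i.d. rejection time (Agrawal and Ramdas, 2025; Waudby-Smith et al., 2025). Likewise, an adversary choosing adaptively from a convex set of laws cannot change the Stein exponent (Brandão et al., 2020). Our Lemma 1(i) is a version of that argument. Random sampling is a standard defence against time trends, used in bandits by Abbasi-Yadkori et al. (2018). We know of no earlier first-order separation between i.i.d. and mean-stationary validity for labeling bounded arms.

## 3 Problem Formulation

At time $t$, the learner pulls $A_t\in[K]$ and observes $X_t\in[0,1]$. The filtration $\mathcal F_t$ includes the learner's internal randomness. We consider three nested classes of bandits.

- $\mathcal P_{\rm mean}$, the model of Cho et al.: $\mathbb E[X_t\mid\mathcal F_{t-1},A_t=a]=\mu_a$ for all $t$.
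- $\mathcal P_{\rm exo}$: given $\mathcal F_{t-1}$ and $A_t=a$, the reward has a nonrandom law $\nu_{a,t}$ with mean $\mu_a$.
- $\mathcal P_{\rm iid}$: in addition, $\nu_{a,t}=\nu_a$ for all $t$.

**Threshold and Good Arm Identification.** Fix $\xi\in(0,1)$. Arm $a$ is *good* if $\mu_a>\xi$ and *bad* otherwise. Two arms are *opposite* if exactly one is good. Let $G$ be the number of good arms.

Labels are irrevocable and are issued one at a time, with any number allowed between two pulls. Let $\tau_{\rm stop}$ be the time at which all arms are labeled. For $1\le i\le G$, let $\tau_{\mathcal G,i}$ be the time of the $i$-th good label, or $\tau_{\rm stop}$ if there is none.

**Definition 1 (Error Control).** An algorithm is *$\delta$-correct on $\mathcal P$* if, under every bandit in $\mathcal P$, it issues a wrong label with probability at most $\delta$.

We require correctness on a whole class and measure speed on i.i.d. instances. Fix an arbitrary finite set $V$ of laws on $[0,1]$ whose means differ from $\xi$ by at least some $\eta>0$. An *instance* is a vector $(\nu_1,\dots,\nu_K)\in V^K$. Our algorithms do not know $V$. Let $M_b$ be the number of arms with law $\nu_b$, and put
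$$L=\log(1/\delta),\qquad \Lambda=\log(K/\delta).$$
All $o(\cdot)$ and $O(\cdot)$ terms refer to $\Lambda\to\infty$. They depend on $V$ and $\xi$, and are uniform in $K$, $\delta$, $i$ and the instance. We write $\overline{\mathbb E}$ for expectation averaged over the $K!$ orderings of the arms, and $\mu(q)$ for the mean of a law $q$.

## 4 Anytime-Valid Tests for Many Arms

We first determine how many pulls a label requires. We then introduce a test that uses no more.

### 4.1 The Cost of a Label

For opposite arms $a,b$, define
$$
I_a=\inf_{q:\,(\mu(q)-\xi)(\mu_a-\xi)\le0}\mathrm{KL}(\nu_a,q),\qquad
J_{ab}=\inf_{q:\,\mu(q)=\mu_b}\mathrm{KL}(\nu_a,q),\qquad
D_{ab}=\mathrm{KL}(\nu_a,\nu_b).
$$
The infima range over all laws on $[0,1]$. We have $I_a<\infty$ and, by Pinsker's inequality, $2\eta^2\le I_a\le J_{ab}\le D_{ab}\le\infty$. We set $1/\infty=0$ and $\max\emptyset=0$.

**Definition 2 (Optimal Costs).** The *labeling costs* of arm $a$ are
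$$
n_a^{\rm mean}=\max\Big\{\frac L{I_a},\ \max_{b}\Big(\frac{\log M_b}{D_{ab}}+\frac L{J_{ab}}\Big)\Big\},\qquad
n_a^{\rm iid}=\max\Big\{\frac L{I_a},\ \max_{b}\frac{\log M_b+L}{D_{ab}}\Big\},
$$
where $b$ ranges over the arms opposite to $a$. The *search cost* of a bad arm $b$ is
$$
\sigma_{b,i}=\max_{a\text{ good}}\frac1{D_{ba}}\log_+\frac{M_a}{G-i+1}.
$$
For either superscript, let
$$
T_{\rm stop}=\sum_{a=1}^K n_a,\qquad
T_i=\min_{\substack{A\text{ a set of}\\ i\text{ good arms}}}\ \sum_{a\in A}n_a+\sum_{b\text{ bad}}\sigma_{b,i}.
$$

Every labeling or search cost is at most $\Lambda/(2\eta^2)$. The search cost pays for finding good arms that initially look bad. It is $O(1)$ if $K$ is bounded or $G-i$ is of order $K$.

**Theorem 1 (Lower Bounds).** Every algorithm that is $\delta$-correct on $\mathcal P_{\rm mean}$ satisfies, on every instance and for every $i\le G$,
$$
\overline{\mathbb E}[\tau_{\mathcal G,i}]\ge(1-\delta)T_i^{\rm mean}-o(K\Lambda),\qquad
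\overline{\mathbb E}[\tau_{\rm stop}]\ge(1-\delta)T_{\rm stop}^{\rm mean}-o(K\Lambda).
$$
Every algorithm that is $\delta$-correct on $\mathcal P_{\rm iid}$ satisfies the same bounds with $T^{\rm iid}$.

The proof (Appendix A.2) needs little drift. Each arm changes its law at most once, based only on its own rewards.

### 4.2 The Record Test

Our test observes how long arms of the wrong kind manage to imitate a given law. An arm is labeled once it has outlasted every such imitation by a sufficient margin.

Let $W(p,q)=\int_0^1|F_p-F_q|$ be the Wasserstein distance, and let $B(p,x)$ be the closed $W$-ball of radius $x$. For sets of laws, write $\mathrm{KL}(U,C)=\inf_{p\in U,q\in C}\mathrm{KL}(p,q)$. Set
$$
s=\max\{40,\lceil\Lambda^{1/4}\rceil\},\quad w=1/s,\quad m=s^3,\quad R=s^2,\quad \ell=L+20s.
$$
Let $\mathcal N$ consist of the empirical laws of $s$ points from $\{0,w,2w,\dots,1\}$. Then $|\mathcal N|=\binom{2s}s\le4^s$. Every law is within $w$ of $\mathcal N$: take its quantiles at levels $(j-\frac12)/s$ and round them to the grid.

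The test uses a distance $\rho$, which is either $\rho(q,q')=|\mu(q)-\mu(q')|$ or $\rho=W$.

**Definition 3 (Record Test).** In a *pilot*, pull each arm $m$ times and assign it to the *cell* $p\in\mathcal N$ nearest in $W$ to its empirical law. The label of cell $p$ is good if $\mu(p)>\xi$ and bad otherwise. Put $H(p)=\{q:\mu(q)\le\xi\}$ for a good cell and $H(p)=\{q:\mu(q)\ge\xi\}$ for a bad cell. Define
$$
U(p)=B(p,3w),\qquad g_p(C)=\Big\lfloor\frac{\ell}{m\,\mathrm{KL}(U(p),C)}\Big\rfloor+1\in\{1,2,\dots,\infty\}.
$$
The arms of a cell $p$ are processed in *batches*. The $r$-th *pass* of a batch has three steps.

1. Each arm still in the batch receives a fresh *block* of $m$ pulls. The block *conforms* if its empirical law lies in $U(p)$.
2. An arm leaves the batch if its block does not conform or if $r=R$. It is then *audited* with $s^7$ fresh pulls, whose empirical law is $f$. It is labeled good if $\mu(f)>\xi+w$ and bad if $\mu(f)<\xi-w$. Unless it receives the label of its cell, the pair $(r,f)$ becomes a *record* of $p$.
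3. If $r\ge Q(p)$, all remaining arms receive the label of the cell and leave. Here the *quota* is
$$
Q(p)=\max\Big\{g_p(H(p)),\ \max_{\text{records }(r',f)\text{ of }p}\big[r'+g_p(\{q\in H(p):\rho(q,f)\le11w\})\big]\Big\}.
$$

We call an arm an *impostor* if its true label differs from that of its cell. The test never estimates $M_b$. The term $(\log M_b)/D_{ab}$ appears as the lifetime of the longest-lived impostor.

## 5 Sampling Rules for Good Arm Identification

### 5.1 An Optimal Approach under Mean Stationarity

The sampling rule first certifies the cheapest arms that look good. It then searches where good arms are still being found.

> **Algorithm 1.** Use $\rho(q,q')=|\mu(q)-\mu(q')|$ and $\beta=\lceil Ke^{-3s}\rceil$. Run the pilot.
>
> **Phase 1.** Among good cells with unprocessed arms, choose one with the smallest quota. Form a batch of $\beta$ of these arms, or all of them if fewer remain. Run passes until the batch is empty. Repeat while possible.
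>
> **Phase 2.** Make each bad cell one batch. Its *score* is the number of arms labeled good in its latest pass, or $\infty$ before its first pass. Repeatedly run one pass of a nonempty batch with the largest score.
>
> **Phase 3.** For $j=1,2,\dots$, pull each unlabeled arm $j^3s^7$ more times. If the mean of these pulls differs from $\xi$ by more than $w/j$, label the arm accordingly.

### 5.2 Removing the Cost of Exogenous Drift

Taking $\rho=W$ gives the i.i.d. rates, but trusts each arm to keep its distribution. Under exogenous drift, this can be checked on a small random set of arms.

> **Algorithm 2.** If $K<e^{5s}$, run Algorithm 1. Otherwise run it with $\rho=W$ and the following changes.
>
> 1. Draw $\lceil Ke^{-5s}\rceil$ *sentinel* arms independently and uniformly.
> 2. A *round* is the pilot, the blocks of one pass, or the audits of one pass. Add $s^7$ extra pulls of each sentinel to every round. Pad the round with dummy pulls to a multiple of $u=\lceil Ke^{-4s}\rceil$, and perform its pulls in uniformly random order.
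> 3. At the end of each round, before using its data, compare each sentinel's extra sample with its extra sample from the pilot. If some pair of empirical laws is more than $2w$ apart in $W$, raise an *alarm* and go to Phase 3.

### 5.3 Theoretical Guarantees

**Theorem 2 (Error Control).** For all $K$ and $\delta\in(0,1)$, Algorithm 1 is $\delta$-correct on $\mathcal P_{\rm mean}$, and Algorithm 2 is $\delta$-correct on $\mathcal P_{\rm exo}$. Their error probabilities are in fact at most $\delta e^{-s}$.

**Theorem 3 (Optimal Stopping Times).** On every instance and for every $i\le G$, Algorithm 1 satisfies
$$
\mathbb E[\tau_{\mathcal G,i}]\le T_i^{\rm mean}+o(K\Lambda),\qquad \mathbb E[\tau_{\rm stop}]\le T_{\rm stop}^{\rm mean}+o(K\Lambda).
$$
Algorithm 2 satisfies the same bounds with $T^{\rm iid}$.

The proofs are in Appendices A.3 and A.4. For a given instance and output time, let $\mathrm{OPT}_{\rm mean}$, $\mathrm{OPT}_{\rm exo}$ and $\mathrm{OPT}_{\rm iid}$ be the infima of $\overline{\mathbb E}[\tau]$ over algorithms that are $\delta$-correct on the respective classes.

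**Corollary 1 (The Price of Nonstationarity).** Fix $\gamma,c>0$ and let $\delta\to0$ with $K\le\delta^{-\gamma}$. For $\tau_{\rm stop}$ and for every $\tau_{\mathcal G,i}$ with $cK\le i\le G$,
$$
\frac{\mathrm{OPT}_{\rm exo}}{\mathrm{OPT}_{\rm iid}}=1+o(1),\qquad
\frac{\mathrm{OPT}_{\rm mean}}{\mathrm{OPT}_{\rm iid}}=\frac{T^{\rm mean}}{T^{\rm iid}}+o(1)\le2+o(1).
$$
The constant 2 cannot be lowered.

*Proof.* In this regime $T^{\rm iid}$ is of order $K\Lambda$, so Theorems 1–3 give both equalities. Each of $(\log M_b)/D_{ab}$ and $L/J_{ab}\le L/I_a$ is at most $n_a^{\rm iid}$. Hence $n_a^{\rm mean}\le2n_a^{\rm iid}$. Section 6 proves sharpness. ∎

**When is endogenous drift free?** The definitions give
$$0\le n_a^{\rm mean}-n_a^{\rm iid}\le\min\{L,\log K\}/(2\eta^2).$$
The price is therefore $o(\Lambda)$ per arm when either of $L$ and $\log K$ is negligible relative to the other.

The price is also invisible to the minimax criterion of Cho et al., which takes the worst case over all bandits with given means. Replacing each reward by a $\mathrm{Bernoulli}(X_t)$ draw turns every such bandit into the same i.i.d. Bernoulli instance. The price arises when an algorithm exploits the shapes of the reward distributions.

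## 6 An Example Approaching the Factor Two

Let $\xi=1/2$ and $0<\epsilon<1/4$. Good arms always return $3/4$. Bad arms return $0$, $3/4$ and $1$ with probabilities $\frac12+\frac34\epsilon$, $\epsilon$ and $\frac12-\frac74\epsilon$, so their mean is $\frac12-\epsilon$.

The divergence from the good law to any $q$ is $-\log q(\{3/4\})$. Thus
$$
I=\log\frac32,\qquad J=\log\frac3{2-4\epsilon},\qquad D=\log\frac1\epsilon .
$$
Take $M=\lceil\delta^{-(D/I-1)}\rceil$ bad arms and $M^2$ good arms. The bad arms contribute $o(K\Lambda)$ to every cost. As $\delta\to0$, the cost per good label is as follows.

| Requirement | Pulls per label, divided by $L$ | $\epsilon=0.01$ |
|---|---|---|
| Correct on $\mathcal P_{\rm iid}$ or $\mathcal P_{\rm exo}$ | $1/I$ | 2.47 |
| Correct on $\mathcal P_{\rm mean}$ | $1/I-1/D+1/J$ | 4.60 |
| Armwise tests with a union bound | at least $(2D/I-1)/I$ | $\ge53.5$ |

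The ratio of the first two rows is $1-I/D+I/J$, which tends to 2 as $\epsilon\to0$. This completes the proof of Corollary 1.

The last row covers the algorithm of Cho et al. It follows from Case 1 of Appendix A.2 with $\delta/K$ in place of $\delta$. That algorithm can therefore be improved by an unbounded factor without weakening its error guarantee, but not down to the i.i.d. optimum.

## 7 Conclusions and Future Directions

With many arms, mean-stationary validity has an exact first-order price of at most 2, and this price disappears if drift cannot react to rewards.

Our speed guarantees concern finitely many distinct laws with arbitrary multiplicities, and they do not determine the leading constant when $i=o(K)$. The algorithms establish attainability and are not tuned for practice. Open directions include a continuum of laws, the earliest discoveries, and nonreactive drift indexed by an arm's pull count rather than by time.

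## References

- Abbasi-Yadkori, Y., Bartlett, P., Gabillon, V., Malek, A., Valko, M. (2018). Best of both worlds: Stochastic & adversarial best-arm identification. *COLT*.
- Agrawal, S., Ramdas, A. (2025). On stopping times of power-one sequential tests: Tight lower and upper bounds. Preprint.
- Brandão, F., Harrow, A., Lee, J., Peres, Y. (2020). Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Trans. Inf. Theory*.
- Chen, L., Li, J., Qiao, M. (2017). Nearly instance optimal sample complexity bounds for top-k arm selection. *AISTATS*.
- Cho, B., Meier, D., Gan, K., Kallus, N. (2025). Reward maximization for pure exploration: Minimax optimal good arm identification for nonparametric multi-armed bandits. *AISTATS*. arXiv:2410.15564.
- Degenne, R., Serré, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
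- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Honda, J., Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- Jamieson, K., Jain, L. (2018). A bandit approach to multiple testing with false discovery control. arXiv:1809.02235.
- Kano, H., Honda, J., Sakamaki, K., Matsuura, K., Nakamura, A., Sugiyama, M. (2019). Good arm identification via bandit feedback. *Machine Learning*.
- Li, Z., Cheung, W. C. (2026). Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620.
- Malloy, M., Nowak, R. (2014). Sequential testing for sparse recovery. *IEEE Trans. Inf. Theory*.
- Romano, J., Shaikh, A., Wolf, M. (2014). A practical two-step method for testing moment inequalities. *Econometrica*.
- Simchowitz, M., Jamieson, K., Recht, B. (2017). The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*.
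- Tian, J., Ramdas, A. (2021). Online control of the familywise error rate. *Stat. Methods Med. Res.*
- Waudby-Smith, I., Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS B*.
- Waudby-Smith, I., Sandoval, R., Jordan, M. (2025). Universal log-optimality for general classes of e-processes and sequential hypothesis tests. Preprint.
- Xing, Y., Fellouris, G. (2023). Signal recovery with multistage tests and without sparsity constraints. arXiv:2211.02764.
- Xing, Y., Fellouris, G. (2026). Active sequential signal detection with asynchronous decisions. arXiv:2604.04755.

## Appendix A: Proofs

### A.1 Preliminary Lemmas

Write $q\phi=\int\phi\,dq$. The space of laws on $[0,1]$ is compact under $W$, its balls are convex, and $\mu$ is 1-Lipschitz. We use the standard variational formula
$$\mathrm{KL}(p,q)=\sup_{\phi\in C[0,1]}\{p\phi+1-qe^\phi\}.$$
In particular, KL is jointly lower semicontinuous.

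Say that a sample $Y_1,\dots,Y_n$ is *governed by* a convex compact set $C$ of laws if
$$\mathbb E\prod_j\psi(Y_j)\le\Big(\sup_{q\in C}q\psi\Big)^n\quad\text{for all bounded measurable }\psi\ge0.$$
By iterated conditioning, this holds whenever all successive conditional laws lie in $C$.

**Lemma 1 (Concentration).** Let $\hat q$ be the empirical law of a sample of size $n$ governed by $C$.

(i) For convex compact $U$, we have $\mathbb P(\hat q\in U)\le e^{-n\mathrm{KL}(U,C)}$.

(ii) If all laws in $C$ have mean $\mu_0$, each tail of $\mu(\hat q)-\mu_0$ beyond $x$ has probability at most $e^{-2nx^2}$.

(iii) If $C=\{q\}$, then $\mathbb P(W(\hat q,q)>x)\le2e^{-2nx^2}$.

*Proof.* (i) Markov's inequality and $y\le e^{y-1}$ give, for continuous $\phi$,
$$
\mathbb P(\hat q\in U)\le\exp\Big(-n\inf_{p\in U,\,q\in C}\{p\phi+1-qe^\phi\}\Big).
$$
The expression in braces is continuous, affine in $(p,q)$ and concave in $\phi$. By Sion's minimax theorem, the supremum over $\phi$ of this infimum is $\mathrm{KL}(U,C)$.

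(ii) Apply Hoeffding's lemma with $\psi(y)=e^{\pm\lambda y}$.

(iii) Jensen's inequality and Hoeffding's lemma give
$$\mathbb Ee^{\lambda W(\hat q,q)}\le\int_0^1\mathbb Ee^{\lambda|F_{\hat q}(y)-F_q(y)|}\,dy\le2e^{\lambda^2/(8n)}.$$
Take $\lambda=4nx$. ∎

**Lemma 2 (Limits of the Rates).** Let $a$ be an arm, and let $H_a$ be the set of laws in the definition of $I_a$. As $w\to0$, we have $\mathrm{KL}(B(\nu_a,5w),H_a)\to I_a$. For $b$ opposite to $a$, the quantity
$$\mathrm{KL}\big(B(\nu_a,5w),\{q:\rho(q,\nu_b)\le12w\}\big)$$
tends to $J_{ab}$ when $\rho$ is the distance between means, and to $D_{ab}$ when $\rho=W$.

*Proof.* Each quantity is at most its claimed limit. For the converse, take a convergent subsequence of minimizers and use lower semicontinuity. ∎

Since $V$ is finite, the reciprocals of these rates converge uniformly over arms.

### A.2 Proof of Theorem 1

**Proof Outline.** We move one arm to the opposite side and hide it among the arms already there. Summing over its possible positions multiplies the error probability by their number.

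Apply the algorithm after a uniformly random permutation of the arms. This preserves $\delta$-correctness and turns $\overline{\mathbb E}$ into $\mathbb E$. Represent rewards by sequences that are independent across arms, with the $j$-th pull of an arm revealing its $j$-th entry. Fix $\varepsilon>0$, and then a sufficiently small $\zeta>0$ depending only on $\varepsilon$, $V$ and $\xi$.

**Step 1: A change of measure.** Let arm $a$ have law $\nu$. Let $\mathcal B$ be a set of $M\ge0$ opposite arms with a common law $\nu'$. For $a'\in\mathcal B\cup\{a\}$, let $P_{a'}$ be the instance with $a$ and $a'$ exchanged. Let $P'$ give every arm in $\mathcal B\cup\{a\}$ a common sequence law $\Gamma$, leaving the other arms unchanged.

Suppose that, as measures,

- the first $n$ coordinates of $\Gamma$ dominate $\theta\nu^{\otimes n}$ on a set $S$;
- if $M\ge1$, then $\Gamma$ agrees with $\nu'^{\otimes\infty}$ outside a set $S'$.

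Let $E_{a'}$ be events, defined symmetrically in $a'$, that do not depend on the entries of arm $a'$ after the $n$-th. Comparing the product measures gives
$$P'(E_{a'})\ge\theta\,[P_{a'}(E_{a'})-\nu^{\otimes n}(S^c)-M\nu'^{\otimes\infty}(S')].$$
By symmetry, $P_{a'}(E_{a'})=P_a(E_a)$. Summing over $a'$ yields
$$
P_a(E_a)\le\frac{\sum_{a'}P'(E_{a'})}{(M+1)\theta}+\nu^{\otimes n}(S^c)+M\nu'^{\otimes\infty}(S').\tag{1}
$$

For a fixed $q$ with $\mathrm{KL}(\nu,q)<\infty$, define
$$
S_k(q)=\Big\{x\in[0,1]^k:\Big|\sum_{j\le k}\log\frac{d\nu}{dq}(x_j)-k\,\mathrm{KL}(\nu,q)\Big|\le\zeta\Lambda\Big\}.
$$
By the strong law, $\nu^{\otimes k}(S_k(q))\to1$ uniformly over $k=O(\Lambda)$. On $S_k(q)$, the measure $q^{\otimes k}$ lies between the two measures $e^{-k\mathrm{KL}(\nu,q)\pm\zeta\Lambda}\nu^{\otimes k}$.

**Step 2: Early labels are unlikely.** Let $E_{a'}$ be the event that $a'$ receives the true label of $\nu$ after at most $n$ of its own pulls, with all earlier labels correct under $P_{a'}$.

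In each case below, $\Gamma$ has a constant conditional mean on the side opposite to $\nu$. Under $P'$, the event $E_{a'}$ then implies that $a'$ is the first mislabeled arm. These events are disjoint, so $\sum_{a'}P'(E_{a'})\le\delta$.

We show that $P_a(E_a)=o(1)$ whenever $0\le n\le n_a-\varepsilon\Lambda$. Below, $b$ is an arm opposite to $a$, and $I,J,D$ stand for $I_a,J_{ab},D_{ab}$.

*Case 1: $n\le L/I-\varepsilon\Lambda$.* Choose $q$ strictly on the opposite side with $\mathrm{KL}(\nu,q)\le I+\zeta$. One is obtained by mixing a minimizer with a small mass at $0$ or $1$. Take $\mathcal B=\emptyset$, $\Gamma=q^{\otimes\infty}$ and $S=S_n(q)$. The first term of (1) is at most $\exp(-\varepsilon I\Lambda+\zeta n+\zeta\Lambda)=o(1)$.

*Case 2: $n\le(\log M_b+L)/D-\varepsilon\Lambda$.* Here $D<\infty$. Let $\mathcal B$ be all $M=M_b$ arms with law $\nu'=\nu_b$. Take $\Gamma=\nu'^{\otimes\infty}$, $S=S_n(\nu')$ and $S'=\emptyset$. The first term of (1) is at most $e^{(\zeta-\varepsilon D)\Lambda}=o(1)$.

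These two cases use only i.i.d. alternatives, and they cover $n_a^{\rm iid}$.

*Case 3: $n\le(\log M_b)/D+L/J-\varepsilon\Lambda$, with correctness on $\mathcal P_{\rm mean}$.* If $D=\infty$, Case 1 applies. If $L/J\le\varepsilon\Lambda/2$, Case 2 applies with $\varepsilon/2$. Otherwise take $\mathcal B$ as in Case 2 and put
$$
k=\Big\lceil\frac{\log M+2\zeta\Lambda}D\Big\rceil,\qquad j=\Big\lfloor\frac LJ-\frac{\varepsilon\Lambda}2\Big\rfloor.
$$
For large $\Lambda$ we have $n\le k+j$. Since $E_a$ grows with $n$, we may assume $n=k+j$.

By compactness, some $q$ has $\mu(q)=\mu(\nu')$ and $\mathrm{KL}(\nu,q)=J$. Define $\Gamma$ as follows. The first $k$ rewards are i.i.d. from $\nu'$. If they fall in $S_k(\nu')$, all later rewards are i.i.d. from $q$. Otherwise they continue from $\nu'$. The conditional mean never changes, so $P'\in\mathcal P_{\rm mean}$.

Let $S'$ be the event that the switch occurs. Take $S=S_k(\nu')\times S_j(q)$ and $\theta=e^{-kD-jJ-2\zeta\Lambda}$. Then
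$$
M\nu'^{\otimes\infty}(S')\le Me^{-kD+\zeta\Lambda}\le e^{-\zeta\Lambda},\qquad
\frac{\delta}{(M+1)\theta}\le e^{D+(4\zeta-\varepsilon J/2)\Lambda}.
$$
All terms of (1) therefore vanish.

**Step 3: Short searches are unlikely.** Now let $a$ be bad, and suppose $0\le n\le\sigma_{a,i}-\varepsilon\Lambda$. Let $b$ attain the maximum defining $\sigma_{a,i}$. Choose $\mathcal B,\Gamma,S,S'$ as in Case 2, and put $v=G-i+1$.

Let $E_{a'}$ be the event that the $i$-th good label is issued while $a'$ has at most $n$ pulls, and that the first $i$ good labels are correct under $P_{a'}$. Under $P'$ there are $G+1$ good arms. On $E_{a'}$, those $i$ labels go to good arms other than $a'$. Hence at most $v$ of these events occur together, and $\sum_{a'}P'(E_{a'})\le v$. The first term of (1) is at most $e^{(\zeta-\varepsilon D)\Lambda}$, so again $P_a(E_a)=o(1)$.

**Step 4: Summing over arms.** Let $Y$ count the arms $a$ for which the event of Step 2 occurs with $n=\lfloor n_a-\varepsilon\Lambda\rfloor$, or that of Step 3 occurs with $n=\lfloor\sigma_{a,i}-\varepsilon\Lambda\rfloor$. An event with $n<0$ is empty. We have shown that $\mathbb EY=o(K)$.

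With probability at least $1-\delta$, no label is wrong. On that event,
$$\tau_{\mathcal G,i}\ge T_i-\varepsilon K\Lambda-Y\Lambda/(2\eta^2),$$
and the same holds for $\tau_{\rm stop}$ with $T_{\rm stop}$. Taking expectations proves the theorem, since $\varepsilon$ is arbitrary. ∎

### A.3 Proof of Theorem 2

**Proof Outline.** An impostor can meet the quota only if all similar impostors remaining in its batch survive a long stretch together. It therefore suffices to follow one of them.

**Step 1: Counting.** We have $100s^7\le e^s$ and $K\le\delta e^{s^4}$. There are at most $K/\beta+|\mathcal N|\le2e^{3s}$ batches. Before Phase 3, each arm receives at most $2s^7$ pulls, apart from sentinel and dummy pulls. By Lemma 1(ii), Phase 3 errs with probability at most $K\sum_je^{-2js^5}\le2Ke^{-2s^5}$.

**Step 2: Algorithm 1.** Give arm $a$ the *anchor* $\pi_a=\mathrm{Bernoulli}(\mu_a)$. Its *class* is a point $h\in\mathcal N$ nearest to $\pi_a$. Put
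$$C(p,h)=\{q\in H(p):\rho(q,h)\le5w\}.$$
We use two facts.

- **(A)** Given the past before a pass, the block of a class-$h$ impostor in cell $p$ is governed by $C(p,h)$.
- **(B)** No audit issues a wrong label, and every audited class-$h$ impostor leaves a record with $\rho(f,h)\le6w$.

Fact (A) follows from mean stationarity. Fact (B) holds if every audit has $|\mu(f)-\mu_a|\le w$, which fails with probability at most $2Ke^{-2s^5}$.

Fix a batch by its order of creation, a class $h$, and $0\le r<R$. Let $p$ be the cell of the batch, and put $g=g_p(C(p,h))$. Consider the lowest-numbered class-$h$ impostor still in the batch after $r$ passes, if one exists. By (A) and Lemma 1(i), the probability that it goes on to draw $g$ conforming blocks is at most $e^{-\ell}$. The union of all these events has probability at most
$$2e^{3s}4^ss^2e^{-\ell}\le\delta e^{-4s}.\tag{2}$$

Suppose that (B) holds and a class-$h$ impostor is labeled by the quota in pass $r^*$. Let $r\le r^*$ be the last pass of its batch in which a class-$h$ impostor was audited, with $r=0$ if there is none.

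If $r\ge1$, that audit left a record $(r,f)$, and $C(p,h)\subseteq\{q\in H(p):\rho(q,f)\le11w\}$. If $r=0$, use $C(p,h)\subseteq H(p)$. In both cases $r^*\ge Q(p)\ge r+g$. Every class-$h$ impostor present after pass $r$ therefore drew $g$ more conforming blocks, so an event counted in (2) occurred.

The total error probability is at most $\delta e^{-4s}+4Ke^{-2s^5}\le\delta e^{-s}$.

**Step 3: Random order in Algorithm 2.** We may assume $K\ge e^{5s}$. There are at most $5s^2e^{3s}$ rounds, and each gains at most $3Ke^{-4s}$ sentinel and dummy pulls. This adds at most $K$ pulls in total. All rounds end by time $3Ks^7\le e^{5s}u$, and their endpoints are multiples of $u$. Each round thus occupies one of a fixed list of at most $e^{10s}$ time intervals.

For an interval $\mathcal T$, let $\nu_{a,\mathcal T}=|\mathcal T|^{-1}\sum_{t\in\mathcal T}\nu_{a,t}$. Condition on the past before a round, which determines its interval $\mathcal T$. A designated sample of $n$ pulls of arm $a$ occupies a uniformly random $n$-subset of $\mathcal T$. Given the order, its rewards are independent. For $\psi\ge0$, Maclaurin's inequality gives
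$$
\mathbb E\prod_j\psi(Y_j)=\binom{|\mathcal T|}{n}^{-1}\sum_{\substack{A\subseteq\mathcal T\\|A|=n}}\ \prod_{t\in A}\nu_{a,t}\psi\le(\nu_{a,\mathcal T}\psi)^n.
$$
This is the usual comparison with sampling with replacement (Hoeffding, 1963). The sample is therefore governed by $\{\nu_{a,\mathcal T}\}$.

There are at most $Ke^{4s}$ audit and sentinel samples. By Lemma 1(iii), all are within $w$ of their laws $\nu_{a,\mathcal T}$, except with probability $2Ke^{4s-2s^5}$.

**Step 4: Sentinels.** Now let the anchor $\pi_a$ be the average law of arm $a$ over the pilot interval, which is nonrandom. Say that $a$ *moves* on $\mathcal T$ if $W(\nu_{a,\mathcal T},\pi_a)>4w$. Call a listed interval *calm* if at most $e^{6s}$ arms move on it. Call an arm *exceptional* if it moves on some calm interval. The exceptional arms form a nonrandom set of size at most $e^{16s}$.

For an interval that is not calm, the probability that no sentinel moves on it is at most $\exp(-e^s)$. A moving sentinel with accurate samples raises the alarm. Hence, outside a further event of probability $\exp(10s-e^s)$, every round whose data are used is calm.

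In a calm round, a nonexceptional arm of class $h$ has $W(\nu_{a,\mathcal T},h)\le5w$ and mean $\mu_a$. So (A) and (B) hold for nonexceptional impostors in calm rounds. Accurate audits also label exceptional arms correctly. Step 2 now applies with classes restricted to nonexceptional arms, and with the events in (2) requiring the $g$ blocks to be drawn in calm rounds.

An exceptional impostor can meet the quota only if its first $g_p(H(p))$ blocks conform. Each is governed by $H(p)$, so this has probability at most $e^{-\ell}$. All exceptional arms together contribute at most $e^{16s-\ell}=\delta e^{-4s}$.

The total error probability is at most
$$2\delta e^{-4s}+4Ke^{4s-2s^5}+\exp(10s-e^s)\le\delta e^{-s}.\qquad∎$$

### A.4 Proof of Theorem 3

**Proof Outline.** We bound the lifetimes of impostors, which bounds the quotas. We then count the pulls in each phase before the $i$-th good label.

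If $K<e^{5s}$, then $n_a^{\rm mean}-n_a^{\rm iid}=O(s)=o(\Lambda)$, so the claim for Algorithm 2 follows from that for Algorithm 1. We treat the remaining cases together. Write $n_a$ for $n_a^{\rm mean}$ when $\rho$ is the distance between means, and for $n_a^{\rm iid}$ when $\rho=W$. We omit the at most $K$ sentinel and dummy pulls, and assume $w<\eta/12$.

**Step 1: A good event.** The instance is i.i.d., so we may draw every arm's pilot, $R$ blocks and audit sample in advance. Call arm $a$ *steady* if its pilot and all its blocks have empirical laws within $w$ of $\nu_a$. By Lemma 1(iii), the number $Y$ of unsteady arms satisfies $\mathbb EY\le2K(R+1)e^{-2s}$. These arms receive at most $2s^7Y$ pulls before Phase 3, which is $o(K)$ in expectation.

A steady arm $a$ lies in a cell $p$ with $W(p,\nu_a)\le2w$. It is not an impostor, all its blocks conform, and $U(p)\subseteq B(\nu_a,5w)$.

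Let $Z(p,\nu_b,r)$ count the arms with law $\nu_b$ whose first $r$ blocks have empirical laws in $U(p)$. Let $\Omega$ be the event that the following hold.

- **(a)** There is no alarm and no wrong label before Phase 3. Every audit sample is within $w$ of its arm's law.
- **(b)** For all $p$, $b$ and $0\le r\le R$, with $0\cdot\infty=0$,
$$Z(p,\nu_b,r)\le e^{3s}M_b\exp\{-rm\,\mathrm{KL}(U(p),\{\nu_b\})\}.$$
- **(c)** For every bad cell and $1\le r\le R$, at most half of its good arms whose first $r-1$ blocks conform also have a conforming $r$-th block.

Condition (a) fails with probability $O(e^{-s})$, by Theorem 2 and Lemma 1(iii). By Lemma 1(i) and Markov's inequality, (b) fails with probability at most $4^s|V|(R+1)e^{-3s}$. A block of a good arm conforms to a bad cell with probability at most $e^{-m\eta^2/2}$. The conditional Markov inequality thus bounds the failure probability of (c) by $2\cdot4^sRe^{-m\eta^2/2}$. Hence $\mathbb P(\Omega^c)=O(e^{-s})$.

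At most $3Ks^7$ pulls precede Phase 3. That phase uses fresh samples, and its conditional expected cost is $O(Ks^7)$ by Lemma 1(ii). So $\Omega^c$ contributes $o(K)$ to each expectation.

From now on we work on $\Omega$. Every audit then labels its arm correctly. Consequently only impostors leave records, and Phase 3 is empty.

**Step 2: Bounding the quotas.** Let $a$ be a steady arm in cell $p$. Lemma 2 gives $m\,g_p(H(p))\le L/I_a+o(\Lambda)$.

Suppose that arm $b$ leaves a record $(r,f)$ in $p$. Then $b$ is opposite to $a$, and $Z(p,\nu_b,r-1)\ge1$. By (b) and Lemma 2,
$$
rm\le m+\frac{\log M_b+3s}{\mathrm{KL}(U(p),\{\nu_b\})}\le\frac{\log M_b}{D_{ab}}+o(\Lambda).
$$
Also $\{q:\rho(q,f)\le11w\}\subseteq\{q:\rho(q,\nu_b)\le12w\}$. By Lemma 2, the margin attached to this record is at most $L/J_{ab}+o(\Lambda)$ pulls, with $D_{ab}$ replacing $J_{ab}$ when $\rho=W$. Thus, at all times,
$$mQ(p)\le n_a+o(\Lambda).\tag{3}$$
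In particular, $Q(p)<R$ for large $\Lambda$. Every steady arm is labeled without an audit after at most $n_a+o(\Lambda)$ pulls. Summing proves the bound on $\tau_{\rm stop}$.

**Step 3: Phase 1 before $\tau_{\mathcal G,i}$.** First consider batches that contain a steady arm and during which the quota changes. Such a batch also contains an audited arm, so $2\le\beta\le2Ke^{-3s}$. The quota of its cell is a nondecreasing integer below $R$. There are therefore at most $4^sR$ such batches, and their steady arms receive $o(K)$ pulls in total.

List the steady good arms in the order in which they enter batches. When the batch of the $j$-th is formed, fewer than $j$ steady arms have been processed. One of the $j$ steady good arms with the smallest costs is thus still waiting. By (3) and the selection rule, $m$ times the chosen quota is at most the $j$-th smallest cost among steady good arms, plus $o(\Lambda)$.

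At most $i-1+\beta$ steady arms enter a Phase 1 batch before the $i$-th good label, and $\beta-1=o(K)$. Restricting to steady arms raises the sum of the $i$ smallest costs by at most $Y\Lambda/(2\eta^2)$. Before $\tau_{\mathcal G,i}$, the steady good arms therefore receive at most
$$
\min_{\substack{A\text{ a set of}\\ i\text{ good arms}}}\ \sum_{a\in A}n_a+\frac{Y\Lambda}{2\eta^2}+o(K\Lambda)\tag{4}
$$
pulls, including their pilots.

**Step 4: Phase 2 before $\tau_{\mathcal G,i}$.** Consider a pass that starts before the $i$-th good label. At least $v=G-i+1$ good arms are unlabeled, and all remain in the batches of bad cells. Some batch holds at least $v/|\mathcal N|$ of them. Either it has had no pass, or by (c) its latest pass labeled at least that many good arms. The chosen batch thus has score at least $v/|\mathcal N|$.

Suppose that the chosen batch belongs to cell $p$ and has already had $r\ge1$ passes. The good arms found in its latest pass had $r-1$ conforming blocks. Hence
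$$Z(p,\nu_a,r-1)\ge\frac{v}{|\mathcal N||V|}$$
for some good arm $a$. If $p$ contains a steady arm $b$, then (b) and Lemma 2 give
$$
(r-1)m\le\frac{\log_+(M_a/v)+3s+\log(|\mathcal N||V|)}{\mathrm{KL}(U(p),\{\nu_a\})}\le\sigma_{b,i}+o(\Lambda).
$$
After this pass, $b$ has received $(r+2)m$ pulls, including its pilot. Every steady bad arm therefore has at most $\sigma_{b,i}+o(\Lambda)$ pulls at time $\tau_{\mathcal G,i}$.

Adding these pulls and those of unsteady arms to (4), and taking expectations, gives $\mathbb E[\tau_{\mathcal G,i}]\le T_i+o(K\Lambda)$. ∎
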